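\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mlrank}{mlrank}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{Six Dependent Rows and the\\ Scales of the Block Trifocal Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block trifocal tensor collects the trifocal tensors of $n$ cameras, each of
which can be measured only up to a nonzero scale. Miao, Lerman and Kileel proved
that, for $n\geq 4$ generic cameras, requiring multilinear rank $(6,4,4)$ fixes
the scales of the off-diagonal blocks up to a rank-one tensor. We give a short
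proof, based on a linear dependence among the six rows that two cameras
contribute to a flattening. It needs no expansion of minors, computer check or
stabilizer computation. It also proves more: the cameras may be any
$3\times 4$ matrices of rank $3$ with distinct centers, $n\geq 2$ is enough, and
the second and third flattenings need only have rank at most $5$.
\end{abstract}

\section{Introduction}

Synchronization asks for the global states of a system given measurements that
each involve only a few of them. In multi-view geometry these measurements are
projective, so each comes with its own unknown scalar. A low-rank factorization
can reveal the states only after the scalars have been chosen consistently. It
therefore matters whether low rank is by itself a certificate of consistency.

This note concerns the case of trifocal tensors. Miao, Lerman and Kileel
\cite{MLK} arrange the trifocal tensors $T_{ijk}$ of $n$ cameras into a
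$3n\times 3n\times 3n$ tensor $T^n$. They show that it has multilinear rank
$(6,4,4)$ when the centers are not collinear \cite[Theorem~1]{MLK}. Their main
guarantee is a converse \cite[Theorem~2]{MLK}. Take $n\geq 4$ generic cameras,
calibrated or not, and multiply each block by a scalar $\lambda_{ijk}$ that is
nonzero exactly when $i,j,k$ are not all equal. If the multilinear rank is still
$(6,4,4)$, then $\lambda_{ijk}=\alpha_i\beta_j\gamma_k$ for all such triples,
for some $\alpha,\beta,\gamma\in\R^n$.

Our proof compares two cameras at a time. Cameras $1$ and $j$ contribute six
rows to the second flattening, and the rank bound makes these rows dependent.
Any dependence translates into an equation
$\lambda_{i1k}\,x=\lambda_{ijk}\,y$ for all $i\neq k$, with two fixed nonzero
vectors $x$ and $y$. So the ratio $\lambda_{ijk}/\lambda_{i1k}$ depends only on
$j$. This ratio is $\beta_j$. The third flattening gives $\gamma_k$ in the same
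way, and what remains is $\alpha_i$.

\medskip
\noindent\textbf{Closely related previous works.}
The proof in \cite{MLK} normalizes $\lambda$ and then solves for it through
seven families of $5\times 5$ minors, whose coefficients are shown to be
generically nonzero by evaluation on a computer. That method comes from work of
Muller, Duncan, Verbeke and Kileel on common lines \cite[Theorem~5.1]{MDVK}.

The block quadrifocal tensor is studied in \cite{QuadSync}. The corresponding
statement about its scales, for $n\geq 5$ generic cameras, underlies Question~9
of First Proof \cite{FirstProof}, and Kileel's solution there again uses
selected minors. Kileel also reports a different solution, found by a language
model \cite[Section~A.9]{FirstProof}. It lets a torus act on a Grassmannian,
determines the stabilizer of a generic point, and deduces from this that the
scales separate. A further machine-generated solution is reported in
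\cite{Aletheia}. The stabilizer method is the closest earlier idea to ours, and
the plan of replacing explicit minors by the linear algebra of the flattenings
should be credited to it. Our comparison, given after Theorem~\ref{thm:scales},
is with that method as summarized in \cite{FirstProof}, and not with the full
texts of the machine-generated solutions.

The one geometric fact that we need, Proposition~\ref{prop:basic}(iii), is
classical. It expresses that the plane-induced homographies between two views
form a four-dimensional space; see Shashua and Avidan \cite{SA}. We include its
proof.

\medskip
\noindent\textbf{Contribution of this note.}
\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem~2]{MLK}. The whole
argument is Proposition~\ref{prop:basic} together with the two steps that prove
Theorem~\ref{thm:scales}.
\item The argument needs fewer hypotheses. It applies to rank-$3$ cameras whose
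centers do not all coincide, and it factors the scales, assumed nonzero, of all
triples whose three centers do not all coincide. It uses only that the second
and third flattenings have rank at most $5$.
\end{itemize}
For completeness we also prove the factorization and camera retrieval results of
\cite{MLK}. Appendix~\ref{app:quad} applies the argument to quadrifocal tensors.

\section{Low rank and the scales of the block trifocal tensor}

Section~\ref{sec:background} fixes notation, mostly following \cite{MLK}.
Section~\ref{sec:results} contains the results and their proofs.

\subsection{Background}\label{sec:background}

\subsubsection{Cameras and their row spaces}

A \emph{camera} is a real $3\times 4$ matrix of rank $3$. This includes the
calibrated cameras $R[I,-t]$ and the uncalibrated cameras $KR[I,-t]$. Fix cameras
$P_1,\dots,P_n$, and write $P_i^w$ for row $w$ of $P_i$, with $w$ read modulo
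$3$. The \emph{center} of $P_i$ is the point $c_i=\ker P_i$ of $\mathbb{P}^3$.
Let $V$ be the space of row vectors of length $4$, and let $E_i\subset V$ be the
row space of $P_i$. It is the hyperplane of vectors that annihilate $c_i$, so
$E_i=E_k$ if and only if $c_i=c_k$.

We call a tuple of camera indices \emph{proper} if the corresponding centers are
not all equal. When the $n$ centers are distinct, this means that the indices
are not all equal.

\subsubsection{Trifocal tensors}

The trifocal tensor $T_{ijk}\in\R^{3\times3\times3}$ has entries \cite{HZ}
\begin{equation}\label{eq:def}
(T_{ijk})_{wqr}=\det\bigl(P_i^{w+1},\,P_i^{w+2},\,P_j^q,\,P_k^r\bigr).
\end{equation}
The cyclic order of the first two rows accounts for the sign $(-1)^{w+1}$ in the
formula of \cite{MLK}. The \emph{block trifocal tensor}
$T^n\in\R^{3n\times3n\times3n}$ has block $T_{ijk}$ in position $(i,j,k)$, with
repeated indices allowed. For $\lambda\in\R^{n\times n\times n}$, the tensor
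$\lambda\odot_b T^n$ has blocks $\lambda_{ijk}T_{ijk}$.

Leaving the third row in \eqref{eq:def} free defines a linear map
\[
\Phi_{ik}\colon V\to\R^{3\times3},\qquad
\Phi_{ik}(x)_{wr}=\det\bigl(P_i^{w+1},\,P_i^{w+2},\,x,\,P_k^r\bigr).
\]
Geometrically, $\Phi_{ik}(x)$ represents the homography from view $i$ to view
$k$ induced by the plane $x$.

\subsubsection{Flattenings and multilinear rank}

The mode-$m$ \emph{flattening} $S_{(m)}$ of a tensor $S$ is the matrix whose rows
are indexed by the $m$th index of $S$ and whose columns are indexed by the
others. The \emph{multilinear rank} $\mlrank(S)$ lists the ranks of the
flattenings. The tensor $S\times_m A$ is obtained by applying the matrix $A$ in
mode $m$; see \cite{KB}. By \eqref{eq:def}, and up to the order of the columns,
\begin{equation}\label{eq:row}
\text{row $(j,q)$ of }(\lambda\odot_b T^n)_{(2)}
\;=\;\bigl(\lambda_{ijk}\,\Phi_{ik}(P_j^q)\bigr)_{1\le i,k\le n}.
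\end{equation}

\subsection{Low Tucker rank, camera retrieval and scale recovery}\label{sec:results}

\begin{prop}\label{prop:basic}
For any cameras, the following hold.
\begin{itemize}
\item[(i)] If $c_i=c_j=c_k$, then $T_{ijk}=0$.
\item[(ii)] $(T_{ijk})_{wqr}=-(T_{ikj})_{wrq}$.
\item[(iii)] If $c_i\neq c_k$, then $\Phi_{ik}$ is injective.
\end{itemize}
\end{prop}

\begin{proof}
In (i), the four rows in \eqref{eq:def} lie in one hyperplane. Part (ii)
exchanges two rows.

For (iii), suppose $\Phi_{ik}(x)=0$. Since the determinant is multilinear and
alternating, $\det(a,b,x,d)=0$ for all $a,b\in E_i$ and $d\in E_k$. The two
hyperplanes are distinct, so $V$ has a basis $e_1,\dots,e_4$ with
$E_i=\langle e_1,e_2,e_3\rangle$ and $E_k=\langle e_2,e_3,e_4\rangle$. Whenever
$s<t<u$ we have $e_s,e_t\in E_i$ and $e_u\in E_k$, so $\det(e_s,e_t,x,e_u)=0$.
These four determinants are, up to nonzero factors, the four coordinates of $x$
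in this basis. Hence $x=0$.
\end{proof}

The next theorem is \cite[Theorem~1]{MLK}, with the rank in the collinear case
written out. We claim no novelty for it, and the proof of
Theorem~\ref{thm:scales} does not use it. Let $\cC\in\R^{3n\times4}$ have rows
$P_j^q$. Let $\cP\in\R^{3n\times6}$ have rows $P_i^{w+1}\wedge P_i^{w+2}$, where
$a\wedge b=(a_sb_t-a_tb_s)_{s<t}$. Define $\cG\in\R^{6\times4\times4}$ by
$\cG_{(s,t),u,v}=\varepsilon_{stuv}$ for $s<t$, where $\varepsilon$ is the
Levi-Civita symbol.

\begin{theorem}[Tucker factorization and multilinear rank]\label{thm:tucker}
We have $T^n=\cG\times_1\cP\times_2\cC\times_3\cC$. If the centers are not
collinear, then $\mlrank(T^n)=(6,4,4)$. If they are collinear but not all equal,
then $\mlrank(T^n)=(5,4,4)$. If they are all equal, then $T^n=0$.
\end{theorem}

\begin{proof}
The factorization is the expansion
\[
\det(a,b,x,y)=\sum_{s<t}\sum_{u,v}\varepsilon_{stuv}\,(a_sb_t-a_tb_s)\,x_uy_v
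\]
applied to \eqref{eq:def}. It bounds the three ranks by $6$, $4$ and $4$. The
case of a single center is Proposition~\ref{prop:basic}(i), so assume that some
$c_i\neq c_k$.

The rows of $\cC$ span $E_i+E_k=V$. Hence $\rank T^n_{(2)}=4$ by \eqref{eq:row}
and Proposition~\ref{prop:basic}(iii), and $\rank T^n_{(3)}=4$ by
Proposition~\ref{prop:basic}(ii). The rows of $\cG_{(1)}$ are nonzero and have
disjoint supports. So the last two factors in
$T^n_{(1)}=\cP\,\cG_{(1)}(\cC\otimes\cC)^T$ have full row rank, and
$\rank T^n_{(1)}=\dim W$, where $W=\sum_i\bigwedge^2E_i$ is the row space of
$\cP$.

Put $h=2$ if the centers are collinear and $h=3$ otherwise. After renumbering the
cameras, there is a basis $p_1,\dots,p_4$ of $\R^4$ in which $p_m$ represents
$c_m$ for $m\le h$. Let $f_1,\dots,f_4\in V$ be the dual basis. Then
$E_m=\langle f_s:s\neq m\rangle$ for $m\le h$, so $f_s\wedge f_t\in W$ whenever
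$\{s,t\}$ omits one of $1,\dots,h$. For $h=3$ this gives all six pairs. For $h=2$
it gives five. In that case the nonzero linear functional
$a\wedge b\mapsto(ap_1)(bp_2)-(ap_2)(bp_1)$ vanishes on $W$, because any
$a,b\in E_i$ annihilate a common nonzero vector of $\langle p_1,p_2\rangle$.
Thus $\dim W=5$.
\end{proof}

\begin{prop}[Camera retrieval, cf.\ {\cite[Proposition~2]{MLK}}]\label{prop:retrieve}
Suppose that the centers are not all equal. If the columns of a matrix $U$ form a
basis of the column space of $T^n_{(2)}$, then the $3\times4$ blocks of $U$ are
$P_1H,\dots,P_nH$ for a single invertible $4\times 4$ matrix $H$.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:tucker}, this column space has dimension $4$ and is contained
in that of $\cC$. The two spaces are therefore equal, and $U=\cC H$.
\end{proof}

We come to the main result.

\begin{theorem}[Low rank determines the scales]\label{thm:scales}
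Let $P_1,\dots,P_n$ be cameras whose centers are not all equal. Let
$\lambda\in\R^{n\times n\times n}$ be nonzero on every proper triple. Suppose
that the mode-$2$ and mode-$3$ flattenings of $\lambda\odot_b T^n$ have rank at
most $5$. Then there are $\alpha,\beta,\gamma\in(\R\setminus\{0\})^n$ such that
\[
\lambda_{ijk}=\alpha_i\beta_j\gamma_k\qquad\text{for every proper triple }(i,j,k).
\]
\end{theorem}

Generic cameras, whether calibrated or uncalibrated, have distinct centers. For
them the proper triples are those whose indices are not all equal, so
Theorem~\ref{thm:scales} contains \cite[Theorem~2]{MLK}.

\begin{proof}
\textbf{Step 1: six rows are dependent.}
Fix $j\neq1$. The six rows $(1,q)$ and $(j,q)$, $q=1,2,3$, of the mode-$2$
flattening satisfy a nontrivial relation
\[
\sum_q\xi_q\,\mathrm{row}(1,q)=\sum_q\eta_q\,\mathrm{row}(j,q).
\]
Put $x=\sum_q\xi_qP_1^q$ and $y=\sum_q\eta_qP_j^q$. These vectors are not both
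zero, since each camera has independent rows. By \eqref{eq:row}, the relation
says that $\Phi_{ik}(\lambda_{i1k}\,x)=\Phi_{ik}(\lambda_{ijk}\,y)$ for all
$i,k$. By Proposition~\ref{prop:basic}(iii),
\[
\lambda_{i1k}\,x=\lambda_{ijk}\,y\qquad\text{whenever }c_i\neq c_k.
\]
Such a pair $(i,k)$ exists, and both of its scalars are nonzero. Hence $y\neq0$
and $x=\beta_jy$ for some $\beta_j\neq0$. Substituting this back, and setting
$\beta_1=1$, we get for every $j$
\begin{equation}\label{eq:beta}
\lambda_{ijk}=\beta_j\,\lambda_{i1k}\qquad\text{whenever }c_k\neq c_i.
\end{equation}
Exchanging modes $2$ and $3$ changes only the sign of $T^n$, by
Proposition~\ref{prop:basic}(ii). So the same argument in mode $3$ gives nonzero
numbers $\gamma_k$ such that, for every $k$,
\begin{equation}\label{eq:gamma}
\lambda_{ijk}=\gamma_k\,\lambda_{ij1}\qquad\text{whenever }c_j\neq c_i.
\end{equation}

\smallskip
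\textbf{Step 2: rows meet columns.}
Fix $i$, and consider the $n\times n$ matrix with $(j,k)$ entry
$\lambda_{ijk}/(\beta_j\gamma_k)$. Let $J=\{m:c_m\neq c_i\}$, which is nonempty.
Each column with index in $J$ is constant by \eqref{eq:beta}, and each row with
index in $J$ is constant by \eqref{eq:gamma}. Every row meets every column, so
all these constants equal one nonzero number $\alpha_i$. Finally, $(i,j,k)$ is
proper exactly when $j\in J$ or $k\in J$.
\end{proof}

The remaining freedom does not obstruct camera retrieval, as was noted in
\cite{MLK}. Write $D_\alpha=\operatorname{diag}(\alpha)\otimes I_3$. The blocks of
improper triples vanish, so the conclusion of Theorem~\ref{thm:scales} gives
\[
\lambda\odot_b T^n=T^n\times_1D_\alpha\times_2D_\beta\times_3D_\gamma .
\]
A tensor of this form has the same multilinear rank as $T^n$, so the converse of
Theorem~\ref{thm:scales} holds too. Its mode-$2$ column space is the image under
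$D_\beta$ of that of $T^n$. By Proposition~\ref{prop:retrieve}, any basis of this
space yields the matrices $\beta_jP_jH$. These are the cameras, up to individual
scales and one projective transformation.

\medskip
\noindent\textbf{Remark on the stabilizer method.}
Applied to $T^n$, that method would first identify the four-dimensional column
space of a flattening with several rescaled copies of the column space of $\cC$.
This already requires Proposition~\ref{prop:basic}(iii), in transposed form. It
would then need a second lemma, saying that only uniform scalings of the cameras
preserve the column space of $\cC$. Step~1 reads the ratio $\beta_j$ directly
from a row relation, so both the identification and the second lemma drop out.
This is also why rank $5$ costs nothing extra. Step~2 makes it unnecessary to
examine the degenerate column blocks, those with $c_i=c_k$, since every proper
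triple is reached through at least one of the two modes.

\medskip
\noindent\textbf{Remark on the hypotheses.}
Neither rank bound in Theorem~\ref{thm:scales} can be omitted. Take distinct
centers and $\lambda_{ijk}=A_{ik}$, where the matrix $A$ has nonzero entries and
rank at least $2$. This only rescales columns of $T^n_{(2)}$, so the mode-$2$
rank remains $4$. If $\lambda$ factored on proper triples, then a pair $i\neq k$
would force $\beta$ to be constant, and $A$ would have rank $1$. The other mode
is symmetric. For $n=2$ the flattenings have only six rows, so the same example
shows that $5$ cannot be replaced by $6$ in that case.

\section{Conclusion}

The scale theorem of \cite{MLK} follows from the injectivity of the maps
$\Phi_{ik}$ for $c_i\neq c_k$ and the dependence of any six rows in a matrix of
rank at most five. Genericity is not needed. In particular, the theorem holds for
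collinear cameras with distinct centers.

Like the original, our theorem concerns exact data with every block present,
including the blocks with a repeated index. It does not address noise, missing
blocks, or the convergence of the synchronization algorithm of \cite{MLK}.

\appendix

\section{Appendix: the block quadrifocal tensor}\label{app:quad}

The stabilizer method was proposed for the fourth-order problem, so we record how
the six-row argument handles that case. The block quadrifocal tensor $Q^n$ has
blocks $(Q_{ijkl})_{pqrs}=\det(P_i^p,P_j^q,P_k^r,P_l^s)$.

\begin{prop}
Let $P_1,\dots,P_n$ be cameras whose centers are not all equal, and let
$\lambda\in\R^{n\times n\times n\times n}$ be nonzero on every proper quadruple.
If all four flattenings of $\lambda\odot_bQ^n$ have rank at most $5$, then there
are $\alpha,\beta,\gamma,\delta\in(\R\setminus\{0\})^n$ with
$\lambda_{ijkl}=\alpha_i\beta_j\gamma_k\delta_l$ on every proper quadruple.
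\end{prop}

\begin{proof}
First, if $(j,k,l)$ is proper, then the linear map
$x\mapsto\bigl(\det(x,P_j^q,P_k^r,P_l^s)\bigr)_{q,r,s}$ is injective. Indeed, by
symmetry we may assume $c_k\neq c_l$. Given $x\neq0$, choose $a\in E_j$
independent of $x$. The images of $E_k$ and $E_l$ in the two-dimensional space
$V/\langle x,a\rangle$ are nonzero, and together they span it. So some $b\in E_k$
and $d\in E_l$ map to a basis, and $\det(x,a,b,d)\neq0$. By multilinearity, $x$
is not in the kernel.

Step~1 of the proof of Theorem~\ref{thm:scales} now applies in mode $1$, with
these maps in place of $\Phi_{ik}$. It gives nonzero numbers $\alpha_i$ with
$\lambda_{ijkl}=\alpha_i\lambda_{1jkl}$ whenever $(j,k,l)$ is proper. The other
modes give $\beta,\gamma,\delta$ in the same way. Put
$\mu_{ijkl}=\lambda_{ijkl}/(\alpha_i\beta_j\gamma_k\delta_l)$. If two positions of
a quadruple carry different centers, then the other two indices can be changed
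freely, one at a time, without changing $\mu$.

Fix $u,v$ with $c_u\neq c_v$. A proper quadruple has two cyclically adjacent
positions that carry different centers. Change the other two positions, which are
also cyclically adjacent, to agree with $(u,v,u,v)$. They now carry different
centers, so the first two can be changed to agree as well. Thus $\mu$ takes the
nonzero value $\mu_{uvuv}$ on every proper quadruple, and we absorb this constant
into $\alpha$.
\end{proof}

\end{document}
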